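\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,total={6.25in,8.75in}]{geometry}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\Si}{\Sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}\ }
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\Large\bf Structural Zeros Are Harder than Missing Values:\\[1mm]
One Absent Taxon Can Square the Sample Size\\[1mm] of Discriminant Analysis}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
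In the model of Kaul, Davidov and Peddada (2016) for microbiome data, the taxa
present in a specimen are Gaussian, with covariance given by a block of a
symmetric matrix $\Si$. Only the blocks that can occur need be positive definite,
so the absent taxa need not be hidden coordinates of any random vector. We ask
what this costs in classification. When each specimen lacks one of $d$ taxa,
chosen uniformly, the minimax excess risk from $n$ specimens is of order $d/n$, up
to logarithms, if the zero is a missing value. It is of order $d^2/n$ if the zero
is structural. In the latter case no procedure improves in order on a separate
discriminant rule for each pattern. We determine the rate, up to logarithms, for
every distribution of the absent taxon and every level of incompatibility with a
missing value model. We also show that no distribution of patterns, however many
zeros it allows, is harder than the uniform single zero by more than a logarithmic
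factor. No bound on the eigenvalues of $\Si$ is assumed.
\end{abstract}

\noindent{\bf Keywords:} Structural zeros, Missing data, Classification, Minimax
rate, Locally positive definite matrices.

\section{Introduction}

A microbiome specimen usually lacks some of the taxa under study. Kaul, Davidov
and Peddada (2016), KDP hereafter, call these absences structural zeros and argue
that they differ from missing values, since an absent taxon has no hidden
abundance. In their model the set $A$ of taxa present is random. Given $A$, the
transformed abundances are Gaussian with mean $\mu_A$ and covariance $\Si_{AA}$,
where the vector $\mu$ and the symmetric $d\times d$ matrix $\Si$ are common to all
patterns. A new specimen is classified by the linear discriminant function formed
from its own block $\Si_{AA}$. KDP prove error bounds for estimators of $\Si$ and
$\Si^{-1}$, and assess the classifier empirically.

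If $\Si$ is positive semidefinite, such data have the same law as Gaussian vectors
with coordinates missing completely at random (MCAR). The two models can differ in
only one way. When a specimen containing all the taxa is impossible, every block
that occurs may be a covariance matrix although $\Si$ is not. This leads to the
question of this paper: \emph{does classification need more data when the zeros
are structural than when the same zeros are missing values?}

It does, and one zero per specimen is enough. Let the absent taxon be uniformly
distributed, so that any two taxa occur together with probability $1-2/d$. Let
$\kappa$ be the relative amount of noise that must be added to the data to make
them MCAR. We show that the minimax excess risk is
\begin{equation}\label{intro}
\min\Big\{1,\ \frac{d\,\min(1+\kappa,\,d)}{n}\Big\}
\end{equation}
up to a factor $\log^2 n$. Thus about $d$ specimens suffice for missing values
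($\kappa=0$), whereas $d^2$ are needed for unrestricted structural zeros
($\kappa=\infty$). The reason is that an indefinite $\Si$ can give each pattern a
nearly exact linear relation of its own, about which the other patterns carry
little information.

Earlier work on prediction from incomplete vectors falls into two groups. The first
assumes a joint distribution for the complete vector. Cai and Zhang (2019) obtain
minimax rates for sparse discriminant analysis with incomplete training data and
bounded eigenvalues. Reyero Lobo, Ayme, Boyer and Scornet (2024) allow incomplete
test data, and bound the excess risk of the rule used by KDP for known $\Si$, in
terms of a condition number. Risebrow and Berrett (2026) and Ray Choudhury,
Verchand, Samworth and Pananjady (2026) give recent minimax results for linear and
logistic regression. The second group lets every pattern have unrelated
parameters. There Ayme, Boyer, Dieuleveut and Scornet (2022) identified
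$\sum_A\min\{P(A),d/n\}$ as the complexity that governs pattern-by-pattern
regression. The model of KDP shares all its parameters between patterns, and might
be expected to behave like the first group. We find that, with one zero, it has the
complexity of the second.

The distinction we exploit is itself known. Berrett and Samworth (2023) relate MCAR
to the compatibility of marginal laws, and Bordino and Berrett (2024) test the
compatibility of covariance blocks using a semidefinite index similar in spirit to
$\kappa$. Blekherman, Dey, Molinaro and Sun (2022) study indefinite matrices whose
principal blocks of a given size are positive semidefinite. Their equicorrelation
example is the centre of our lower bound construction. To our knowledge, the effect
of incompatibility on the sample size needed for prediction has not been determined
before.

\section{Notations and Framework}

We write $|x|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the
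spectral and Frobenius norms. The vector of ones is $\one$, $J=\one\one^T$, and
$\Pi_L$ is the orthogonal projection on a subspace $L$. Vectors and matrices indexed
by a subset of $\{1,\dots,d\}$ are padded with zeros when necessary. The symbols
$c,c_0,c_1,c_2$ denote positive absolute constants that may change from line to
line.

A specimen is a triple $(Y,A,X_A)$. The label $Y$ is uniform on $\{1,2\}$. The
pattern $A$ is a nonempty subset of $\{1,\dots,d\}$, independent of $Y$, with law
$\pi$. We call $A$ \emph{feasible} if $\pi(A)>0$. For a parameter
$\theta=(\mu_1,\mu_2,\Si)$ with $\Si$ symmetric,
\[
X_A\mid (Y,A)\ \sim\ N\big((\mu_Y)_A,\ \Si_{AA}\big).
\]
Put $\beta_A=\Si_{AA}^{-1}(\mu_1-\mu_2)_A$ and
$\Delta_A^2=\beta_A^T\Si_{AA}\beta_A$. The log odds of class 1 are
\begin{equation}\label{logit}
f_\theta(A,x)=\beta_A^T\big(x-(\mu_1+\mu_2)/2\big)_A .
\end{equation}
The Bayes rule chooses class 1 when $f_\theta>0$. It is the rule of KDP evaluated at
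the true parameters. We use two conditions, the second indexed by
$0\le\kappa\le\infty$.

\begin{description}
\item[(C1)] For every feasible $A$, $\Si_{AA}\succ0$ and $1\le\Delta_A\le4$.
\item[(C2)] There is a matrix $N\succeq0$ such that $\Si+N\succeq0$ and
$N_{AA}\preceq\kappa\,\Si_{AA}$ for every feasible $A$. For $\kappa=\infty$ this
condition is void.
\end{description}

The bounds on $\Delta_A$ are the usual requirement of a moderate signal. Condition
(C2) says that the data become MCAR after adding Gaussian noise which inflates the
variance of every observable linear combination by a factor of at most $1+\kappa$.
If every taxon belongs to a feasible pattern, then $\kappa=0$ means exactly that
$\Si\succeq0$. The case $\kappa=\infty$ is the general framework of KDP. (Their
theorem on precision matrices adds the assumption $\Si\succ0$.)

Let $\Theta(\pi,\kappa)$ be the set of parameters satisfying (C1) and (C2). For a
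classifier $h$, let $\cE_A(h,\theta)$ be its error probability on pattern $A$ minus
that of the Bayes rule, and let $\cE(h,\theta)=\sum_A\pi(A)\cE_A(h,\theta)$. The
minimax excess risk is
\[
\cR_n(\pi,\kappa)=\inf_{\hat h}\ \sup_{\theta\in\Theta(\pi,\kappa)}E\,\cE(\hat h,\theta).
\]
Here $\hat h$ is built from $n\ge2$ independent labelled specimens. It may be
randomized and may depend on $\pi$ and $\kappa$.

\section{Classification with Structural Zeros}

Our upper bounds first use part of the data to produce a family of covariance
estimates with few free parameters, and then fit those parameters to the remaining
labels. The device of describing a Gaussian by sample points and a little side
information is borrowed from the compression schemes of Ashtiani et al.\ (2020).

Suppose that every feasible pattern has at most $m$ zeros, $1\le m\le d$, and that
$n\ge c_0d$ with $c_0$ large. Take three disjoint subsamples $D_1,D_2,D_3$ of size
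$n'=\lfloor n/3\rfloor$. Divide $D_1$ into $\lfloor n'/n_0\rfloor$ batches of size
$n_0=\lceil c_1d\rceil$, with $c_1$ a large constant. Draw independent
$g_i\sim N(0,I_m)$. The free parameters are a batch number $b$ and
\[
\psi=(\mu_1,\mu_2,B,Q,Z,\xi),\qquad
B\in\R^{d\times m},\quad Q,Z\in\R^{d\times4m},\quad \xi\in\R^{n_0\times m}.
\]
Thus $\psi$ has at most $cdm$ coordinates. Put
$y_i=(X_i-\mu_{Y_i}+Bg_i)_{A_i}$. Fill the absent coordinates of the $y_i$ in batch
$b$ with entries from the rows of $\xi$, and let $C$ be the average outer product of
these $n_0$ completed vectors. With $W_i=(C_{A_iA_i})^{-1}$, let $\hat S$ be the
stationary point, over symmetric matrices $H$, of the quadratic function
\begin{equation}\label{ls}
\frac1{n'}\sum_{i\in D_2}\tr\big[\{W_i(y_iy_i^T-H)\}^2\big]
+2\tr\big[(HQ-Z)^TC^{-1}(HQ-Z)\big].
\end{equation}
The following key lemma shows that one member of this family is as accurate as a
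sample covariance matrix of complete data.

\begin{lem}\label{key}
In this setting let $\theta\in\Theta(\pi,\kappa)$ with $\kappa<\infty$.

\noindent(i) There is $B\in\R^{d\times m}$ such that $S=\Si+BB^T\succ0$ and
$S_{AA}\preceq(\kappa+2)\Si_{AA}$ for every feasible $A$.

\noindent(ii) There are a random choice of $(b,\psi)$, independent of $D_3$ and
containing the true means and this $B$, and an event $F$ with $P(F^c)\le cd/n$, with
the following property. On $F$ the matrix $\hat S$ is well defined, and
$K=S^{-1/2}(\hat S-S)S^{-1/2}$ satisfies
\[
E\big[\|\Pi_LK\Pi_L\|^2\,1_F\big]\le c\,\frac{\dim L}{n}
\qquad\text{for every fixed subspace }L\subseteq\R^d .
\]
\end{lem}

The choice in (ii) depends on the unknown parameter. It is used only to show that
the family contains a good member. All proofs are in the appendix.

\subsection{One Zero per Specimen}

Suppose that exactly one taxon is absent from each specimen, and that it is taxon
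$j$ with probability $\pi_j$. Define
\begin{equation}\label{rate}
r_n(\pi,\kappa)=\sum_{j:\,\pi_j>0}
\min\Big\{\pi_j,\ \frac dn\,\min\big(1,(1+\kappa)\pi_j\big)\Big\}.
\end{equation}

\begin{thm}\label{one}
For all $d\ge4$, $n\ge2$, $0\le\kappa\le\infty$ and all probabilities
$\pi_1,\dots,\pi_d$,
\[
c_1\,r_n(\pi,\kappa)\ \le\ \cR_n(\pi,\kappa)\ \le\ c_2\,r_n(\pi,\kappa)\log^2n .
\]
For $\kappa=\infty$ the upper bound holds without the logarithmic factor. It is then
attained by fitting Fisher's rule to each pattern separately.
\end{thm}

For uniform $\pi$, (\ref{rate}) reduces to (\ref{intro}). For every $\pi$,
\[
r_n(\pi,0)=\min\{1,d/n\},\qquad r_n(\pi,\infty)=\sum_j\min\{\pi_j,d/n\}.
\]
In between, and for $n\ge(1+\kappa)d$, pattern $j$ costs the fraction
$\min(1,(1+\kappa)\pi_j)$ of a separate $d$-dimensional problem. At $\kappa=\infty$,
pooling information across patterns gains only a constant factor in the worst case.
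This is so even though any two patterns share $d-2$ taxa and have identical
distributions on them.

\subsection{Arbitrary Patterns}

With many zeros there can be $2^d-1$ patterns, and separate fitting is no longer
adequate. Nevertheless the rate never becomes essentially worse.

\begin{thm}\label{many}
(i) For every $\pi$,
\[
\cR_n(\pi,\infty)\le c\,\frac{d^2\log^2n}{n}.
\]
(ii) If every feasible pattern has at most $m$ zeros, $1\le m\le d$, and
$\kappa<\infty$, then
\[
\cR_n(\pi,\kappa)\le c\,\frac{\{d(m+\kappa)+m\kappa^2\}\log^2n}{n}.
\]
\end{thm}

By Theorem \ref{one}, the uniform single zero is therefore a least favourable
pattern distribution for the model of KDP, up to $\log^2n$. Moreover, for each fixed
$m$, the worst rate over distributions with at most $m$ zeros is (\ref{intro}), up
to $\log^2n$ and a constant depending on $m$. This follows from (ii) when
$\kappa\le d$ and from (i) otherwise.

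We do not claim that (ii) is sharp when $m$ grows. The procedures behind the bounds
that carry logarithms involve a nonconvex search, and we make no claim about their
running time.

\section{An Example: Centred Log Ratios}

Indefinite matrices arise from a standard transformation. Suppose that every
specimen contains $k$ of the $d$ taxa, with independent $N(0,1)$ log abundances.
Centre these over the taxa present, as in the robust centred log ratio of Martino et
al.\ (2019), and add independent noise of variance $v>0$. The covariance on every
pattern is then a block of the single matrix
\[
\Si=(1+v)I-J/k .
\]
These blocks are positive definite, but $\Si$ has the eigenvalue $1+v-d/k$. When
$v<(d-k)/k$, the data follow the model of KDP and follow no MCAR model in which all
pairs of taxa are observed. For $k=d-1$ and $t=1/(kv)$, this $\Si$ is proportional
to
\begin{equation}\label{base}
\Si_0=I-\frac{J}{k+1/t}.
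\end{equation}
The lower bound in Theorem \ref{one} is proved on small perturbations of $\Si_0$.

\begin{rem}\rm
A large $\kappa$ requires nearly singular blocks. Suppose that at least three
patterns with one zero are feasible, and that all feasible blocks have spectrum in
$[\lambda_-,\lambda_+]$. Partition the taxa into those three absent taxa and the
rest. Each of the resulting sixteen submatrices has norm at most $\lambda_+$, so
$\|\Si\|\le4\lambda_+$ and (C2) holds with $\kappa=4\lambda_+/\lambda_-$. Near
singularity is not enough by itself, since $\Theta(\pi,0)$ contains arbitrarily ill
conditioned matrices.
\end{rem}

\begin{rem}\rm
Give the complete pattern any positive probability, however small, and keep the
other patterns at one zero. Then (C1) forces $\Si\succ0$, and Theorem
\ref{many}(ii) gives the rate $d\log^2n/n$, even if no complete specimen is ever
seen. The gain from $d^2$ to $d$ thus comes from the assumption that a complete
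specimen could exist, which is the assumption that separates missing values from
structural zeros.
\end{rem}

\section{Appendix}

We use the following standard facts from Vershynin (2018, Chapters 4 and 6).

\begin{itemize}
\item The sample covariance of $u\ge d$ standard Gaussian vectors in $\R^d$ differs
from $I$ by a matrix whose squared spectral norm has mean at most $cd/u$.
\item A $q\times q$ matrix of independent signs has expected norm at most $c\sqrt q$.
\item For a standard Gaussian vector $g$ and symmetric $M$,
$|g^TMg-\tr M|\le c(\|M\|_F\sqrt u+\|M\|u)$ with probability at least $1-2e^{-u}$
(the Hanson--Wright inequality).
\item The unit sphere of $\R^r$ contains $9^r$ or fewer points $v$ such that
$\|M\|\le2\max_v|v^TMv|$ for every symmetric $M$.
\end{itemize}

We also use two elementary inequalities. If $V\succ0$ and
$\rho=\|V^{-1/2}(\tilde V-V)V^{-1/2}\|\le1/2$, then
\begin{equation}\label{inv}
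|V^{1/2}(\tilde V^{-1}-V^{-1})z|\le2\rho\,|V^{-1/2}z| .
\end{equation}
If $\tilde f$ is obtained from (\ref{logit}) on replacing $\beta_A$ by $\tilde\beta$,
then by (C1)
\begin{equation}\label{coef}
E[(\tilde f-f_\theta)^2\mid A]\le(1+\Delta_A^2/4)\,|\Si_{AA}^{1/2}(\tilde\beta-\beta_A)|^2
\le5\,|\Si_{AA}^{1/2}(\tilde\beta-\beta_A)|^2 .
\end{equation}

Let $\ell(u)=1/(1+e^{-u})$. For a function $\tilde f(A,x)$, let $h_{\tilde f}$ be the
rule that chooses class 1 when $\tilde f>0$, and put
\[
\Lambda_A(\tilde f)=E\big[\{\ell(\tilde f)-\ell(f_\theta)\}^2\mid A\big]
\le\min\big\{1,\ E[(\tilde f-f_\theta)^2\mid A]\big\}.
\]
The proofs of the theorems rely on the next three lemmas.

\begin{lem}\label{conv}
Assume (C1). If $\tilde f(A,\cdot)$ is affine, then
$\cE_A(h_{\tilde f},\theta)\le c\Lambda_A(\tilde f)$.
\end{lem}

\pf{Lemma \ref{conv}}
Write $f=f_\theta(A,X)$. Its law is the equal mixture of
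$N(\pm\Delta_A^2/2,\Delta_A^2)$. Its density is therefore bounded above on $\R$, and
bounded below on $[-1,1]$, by absolute constants. We can write
$\tilde f=(1+u_1)f+u_2+u_3G$, where $G\sim N(0,1)$ is independent of $(f,Y)$. Let
$\rho=|(u_1,u_2,u_3)|$.

When $|f|\le1$ we have $|\ell(\tilde f)-\ell(f)|\ge c\min(1,|\tilde f-f|)$. Hence
\[
\Lambda_A(\tilde f)\ge c\int_{[-1,1]^2}\min(1,|u_1x+u_2+u_3z|)^2\,dx\,dz
\ge c\min(1,\rho^2).
\]
The last step uses $\min(1,\rho s)\ge\min(1,\rho)\min(1,s)$ and compactness of the
unit sphere of $\R^3$. This proves the claim if $\rho\ge1/2$. If $\rho<1/2$, the two
rules can disagree only when $|f|\le2|u_2+u_3G|$. Since $|2\ell(f)-1|\le|f|$,
\[
\cE_A(h_{\tilde f},\theta)\le E\big[|f|\,1\{|f|\le2|u_2+u_3G|\}\big]
\le cE(u_2+u_3G)^2\le c\rho^2 .
\]
\qed

\begin{lem}\label{select}
Assume (C1). Let $\mathcal F$ be a union of at most $n$ families
$\{f_\psi:\psi\in\R^p\}$, constructed independently of $D_3$. Suppose that each
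$f_\psi(A,x)$ is affine in $x$. Suppose also that it is a ratio of polynomials in
$\psi$ of degree at most $cn^5$, with denominator free of $x$, and is set to $0$
where the denominator vanishes. Let $\hat f$ minimize the average of
$\{1(Y_i=1)-\ell(f(A_i,X_i))\}^2$ over $D_3$. Then
\[
E\,\cE(h_{\hat f},\theta)\le c\,\frac{p\log^2n}{n}
+c\,E\inf_{f\in\mathcal F}\sum_A\pi(A)\Lambda_A(f).
\]
\end{lem}

\pf{Lemma \ref{select}}
A set of $u\ge p$ polynomials of degree at most $k$ in $p$ variables has at most
$(8eku/p)^p$ sign patterns (Warren, 1968; Goldberg and Jerrum, 1995). Whether
$\ell(f_\psi(A,x))$ exceeds a given number is determined by the signs of two
polynomials. So if the subgraphs of $\ell\circ\mathcal F$ shatter $v\ge p$ points,
then $2^v\le n(cn^5v/p)^p$. Their VC dimension $v$ is thus at most $cp\log n$.

For responses and functions bounded by one, Theorem 11.5 of Gy\"orfi, Kohler,
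Krzy\.zak and Walk (2002) bounds the expected squared $L^2$ error of least squares
from $n'$ observations by $cv\log n'/n'$ plus twice the squared approximation error.
Here the regression function is $\ell(f_\theta)$. Apply this theorem conditionally
on $\mathcal F$, and then apply Lemma \ref{conv} on each pattern.
\qed

To settle existence and measurability, one may minimize over rational $\psi$ to
within $1/n$. This adds $c/n$ to the bound. It does not affect the approximation
bounds below, because $f_\psi$ is continuous in $\psi$ wherever its denominator is
nonzero, and we use only $\Lambda_A\le1$ elsewhere.

\begin{lem}\label{sep}
Let $1/2\le|\nu|\le2$, and let $K$ be symmetric with rank at most $2$ and
$\|K\|\le1/4$. Consider two classification problems with equally likely classes,
$N(\pm\nu,I)$ in the first and $N(\pm\nu,I+K)$ in the second. For any classifier,
the sum of its two excess risks is at least $c\,|\Pi_{\nu^\perp}K\nu|^2$.
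\end{lem}

\pf{Lemma \ref{sep}}
Assume that $\Pi_{\nu^\perp}K\nu\ne0$. Let $L$ be the span of $\nu$ and the range of
$K$, so that $\dim L$ is $2$ or $3$. The component of the observation in $L^\perp$
is independent noise with the same law in both problems. We condition on it and work
in $L$.

The log odds are $2\nu^Tx$ and $2\tilde\nu^Tx$, where $\tilde\nu=(I+K)^{-1}\nu$. Both
marginal densities are bounded below on the unit ball of $L$. At each point where
the two Bayes rules disagree, the classifier differs from one of them. The sum of
the excess risks is therefore at least
\[
c\int_{|x|\le1,\ (\nu^Tx)(\tilde\nu^Tx)<0}\min(|\nu^Tx|,|\tilde\nu^Tx|)\,dx .
\]
Let $\alpha$ be the angle between $\nu$ and $\tilde\nu$, which is acute. The domain
is a double wedge of opening $\alpha$. The part of its middle half at distance at
least $1/4$ from the edge has volume at least $c\alpha$, and the integrand there is
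at least $c\alpha$. So the integral is at least $c\alpha^2$.

Finally write $\tilde\nu=\lambda\nu+\zeta$ with $\zeta\perp\nu$, so that
$\lambda\ge4/5$. Projecting the identity $(I+K)\tilde\nu=\nu$ on $\nu^\perp$ gives
$\lambda\Pi_{\nu^\perp}K\nu=-\Pi_{\nu^\perp}(I+K)\zeta$. Hence
$\sin\alpha=|\zeta|/|\tilde\nu|\ge c\,|\Pi_{\nu^\perp}K\nu|$.
\qed

\pf{Lemma \ref{key}}
(i) Take $N$ from (C2). Let $N_1=N+\epsilon I$, with $\epsilon>0$ so small that
$(N_1)_{AA}\preceq(\kappa+1)\Si_{AA}$ for all feasible $A$. Then
$S_1=\Si+N_1\succ0$. Let $\sum_i\lambda_iv_iv_i^T$ be the spectral decomposition of
$S_1^{-1/2}N_1S_1^{-1/2}$, so that
\[
S_1^{-1/2}\Si S_1^{-1/2}=\sum_i(1-\lambda_i)v_iv_i^T .
\]
Since $\Si$ is positive definite on a subspace of codimension at most $m$, at most
$m$ of the $\lambda_i$ are at least $1$. Choose $B$ with
$BB^T=S_1^{1/2}\big(\sum_{\lambda_i\ge1}\lambda_iv_iv_i^T\big)S_1^{1/2}$. Then
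$\Si+BB^T\succ0$ and $BB^T\preceq N_1$, which proves (i).

(ii) With the true means and this $B$, the conditional law of $y_i$ given $A_i$ is
$N(0,S_{A_iA_i})$. Enlarge the probability space by drawing the absent coordinates
from their conditional law under $N(0,S)$. This gives independent vectors
$\bar y_i\sim N(0,S)$, independent of the patterns. For $c_1$ large, the average of
$\bar y_i\bar y_i^T$ over a batch lies between $S/2$ and $2S$ with probability at
least $1/2$. Let $F$ be the event that this holds for some batch. Then
$P(F^c)\le2^{-\lfloor n'/n_0\rfloor}\le cd/n$. On $F$, let $b$ be the first such
batch and let $\xi$ hold its added coordinates. Thus $S/2\preceq C\preceq2S$.

Condition on $D_1$, its completed vectors, and the patterns in $D_2$. For
$i\in D_2$, the matrix $P_i=C^{1/2}W_iC^{1/2}$ is an orthogonal projection of rank
$|A_i|$. Hence $M=\sum_{i\in D_2}(I-P_i)/n'$ satisfies $0\preceq M\preceq I$ and
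$\tr M\le m$. Let the columns of $\tilde Q$ be orthonormal eigenvectors for the
eigenvalues of $M$ above $1/4$, supplemented by zero columns. There are fewer than
$4m$ such eigenvalues, and $M\preceq I/4+\tilde Q\tilde Q^T$. Choose
$Q=C^{-1/2}\tilde Q$ and $Z=SQ$.

Put $x_i=C^{-1/2}\bar y_i$, $\tilde S=C^{-1/2}SC^{-1/2}$ and
$T=C^{-1/2}(H-S)C^{-1/2}$. In the Frobenius inner product, (\ref{ls}) equals
$\langle T,\mathcal JT\rangle-2\langle T,\Xi\rangle$ plus a term free of $T$. Here
\[
\Xi=\frac1{n'}\sum_{i\in D_2}P_i(x_ix_i^T-\tilde S)P_i ,
\]
and $\mathcal J$ is the self-adjoint operator on symmetric matrices given by
\[
\langle T,\mathcal JT\rangle=\frac1{n'}\sum_{i\in D_2}\|P_iTP_i\|_F^2+2\|T\tilde Q\|_F^2 .
\]
Since $\|PTP\|_F^2\ge\|T\|_F^2-2\|(I-P)T\|_F^2$ for an orthogonal projection $P$,
\[
\langle T,\mathcal JT\rangle\ge\|T\|_F^2-2\tr(TMT)+2\|T\tilde Q\|_F^2\ge\tfrac12\|T\|_F^2 .
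\]
So $\hat S$ is well defined, and corresponds to $\hat T=\mathcal J^{-1}\Xi$.

For a unit vector $v$ we have
$v^T\hat Tv=\langle\mathcal J^{-1}(vv^T),\Xi\rangle$, with
$\|\mathcal J^{-1}(vv^T)\|_F\le2$. The $x_i$ are independent $N(0,\tilde S)$ and
$\|\tilde S\|\le2$. Thus $v^T\hat Tv$ is a centred quadratic form in standard
Gaussian variables, whose matrix has Frobenius norm at most $4/\sqrt{n'}$ and
spectral norm at most $4/n'$. Apply the Hanson--Wright inequality at the $9^r$
points of a net, and integrate the tail. This gives
$E\|\Pi_{L'}\hat T\Pi_{L'}\|^2\le cr/n$ for each subspace $L'$ of dimension $r$,
because $r\le d\le n$. Finally, $K=\Gamma^T\hat T\Gamma$ with
$\Gamma=C^{1/2}S^{-1/2}$ and $\|\Gamma\|^2\le2$. Take $L'=\Gamma L$, which is fixed
under the conditioning.
\qed

\pf{Theorem \ref{many}}
Both bounds are trivial if $n<c_0d$, so assume otherwise.

(i) Apply Lemma \ref{select} to the family (\ref{logit}), with all the entries of
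$\mu_1$, $\mu_2$ and $\Si$ free. There are at most $cd^2$ parameters, the degrees are
at most $cd$, and the family contains the truth.

(ii) Use the family obtained by substituting $\hat S-BB^T$ for $\Si$ in
(\ref{logit}). The linear equations defining $\hat S$ have $d(d+1)/2$ unknowns. After
multiplication by $\det C\prod_i(\det C_{A_iA_i})^2$, their coefficients are
polynomials in $\psi$ of degree at most $cnd$. By Cramer's rule, used for these
equations and then for the inverse in (\ref{logit}), the family consists of ratios of
polynomials of degree at most $cnd^4\le cn^5$. So Lemma \ref{select} applies with
$p\le cdm$.

Take the member given by Lemma \ref{key}, put $\tau=\kappa+2$, and fix a feasible $A$.
The matrix $\Si_{AA}^{-1}-S_{AA}^{-1}$ is positive semidefinite, has rank at most $m$,
and is dominated by $\tau S_{AA}^{-1}$. Also $S^{1/2}S_{AA}^{-1}S^{1/2}$ is an
orthogonal projection. Hence $S^{1/2}\Si_{AA}^{-1}S^{1/2}\preceq I+\tau\Pi_L$ for a
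nonrandom subspace $L$ of dimension at most $m$. On $F$,
\begin{align*}
\rho_A:=\|\Si_{AA}^{-1/2}(\hat S-S)_{AA}\Si_{AA}^{-1/2}\|
&\le\|(I+\tau\Pi_L)^{1/2}K(I+\tau\Pi_L)^{1/2}\|\\
&\le(1+2\sqrt\tau)\|K\|+\tau\|\Pi_LK\Pi_L\| .
\end{align*}
By (\ref{inv}) and (\ref{coef}), $\Lambda_A\le c\rho_A^2$ when $\rho_A\le1/2$. The same
bound is trivial when $\rho_A>1/2$. Lemma \ref{key} now gives
$E\Lambda_A\le c(\tau d+\tau^2m)/n$, and Lemma \ref{select} completes the proof.
\qed

\pf{Theorem \ref{one}, upper bounds}
Write $A_j=\{1,\dots,d\}\setminus\{j\}$ for the pattern lacking taxon $j$. Since
$r_n\ge\min(1,d/n)$, we may assume that $n\ge c_0d$.

Let $\kappa<\infty$, and take $m=1$ in the construction of Section 3, so that $B$ is a
vector. Let $\cH=\{j:\pi_j>\max(d/n,\,1/(1+\kappa))\}$. For $j\in\cH$, let the
coefficient vector on $A=A_j$ be a free parameter. For $j\notin\cH$, use
\[
\tilde\beta_j=\hat S_{AA}^{-1}(\mu_1-\mu_2+\gamma_jB)_A ,
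\]
with a free scalar $\gamma_j$. As in the preceding proof, Lemma \ref{select} applies,
now with $p\le cd(1+|\cH|)$.

Choose $(b,\psi)$ by Lemma \ref{key}. Use the true coefficients for $j\in\cH$, and put
$\gamma_j=B_A^T\beta_A$ for $j\notin\cH$. Then
$S_{AA}\beta_A=(\mu_1-\mu_2+\gamma_jB)_A$. The relative error of the block
$\hat S_{AA}$ is at most $\|K\|$. If $\|K\|\le1/2$, then (\ref{inv}) and
$\Si_{AA}\preceq S_{AA}\preceq(\kappa+2)\Si_{AA}$ give
\[
|\Si_{AA}^{1/2}(\tilde\beta_j-\beta_A)|
\le2\|K\|\,|S_{AA}^{1/2}\beta_A|\le8\sqrt{\kappa+2}\,\|K\| .
\]
By (\ref{coef}) and Lemma \ref{key},
$E\Lambda_{A_j}\le c\min\{1,(1+\kappa)d/n\}$ for $j\notin\cH$. Therefore
\[
\cR_n(\pi,\kappa)\le c\,\frac{d(1+|\cH|)\log^2n}{n}
+c\sum_{j\notin\cH}\pi_j\min\Big\{1,\frac{(1+\kappa)d}{n}\Big\}.
\]
Each $j\in\cH$ contributes $d/n$ to (\ref{rate}). Each $j\notin\cH$ contributes exactly
its term in the last sum. Since also $d/n\le r_n$, the upper bound follows.

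Let $\kappa=\infty$, and let $n_{j1},n_{j2}$ be the class sizes on pattern $A_j$. If
both exceed $d$, use Fisher's rule with the sample means and pooled covariance of that
pattern. Otherwise guess. In the first case, let $\rho$ be the relative spectral error
of the covariance plus the Mahalanobis errors of the two means. Then
$E\rho^2\le cd/\min(n_{j1},n_{j2})$ given the class sizes. When $\rho\le1/2$,
(\ref{inv}) and (C1) show that the estimated log odds have mean squared error at most
$c\rho^2$. By Lemma \ref{conv}, in both cases the expected excess risk on $A_j$, given
the class sizes, is at most
\[
c\min\Big\{1,\ \frac d{1+n_{j1}}+\frac d{1+n_{j2}}\Big\}.
\]
Each class size is binomial with parameters $n$ and $\pi_j/2$, so
$E(1+n_{jr})^{-1}\le2/(n\pi_j)$. Averaging over the patterns gives the bound
$c\sum_j\min(\pi_j,d/n)$.
\qed

\pf{Theorem \ref{one}, lower bound}
The classes $\Theta(\pi,\kappa)$ increase with $\kappa$, and
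$r_n(\pi,\kappa)\to r_n(\pi,\infty)$. So we may take $\kappa<\infty$. Put
$t=1+\kappa/2$ and $k=d-1$, and let $\Si_0$ be as in (\ref{base}).

\medskip\noindent\emph{Step 1: geometry of the blocks.}
For every pattern $A$ with one zero, $(\Si_0)_{AA}^{-1}=I+tJ$. Define
$\langle x,y\rangle_A=x_A^T(I+tJ)y_A$, with norm $\|\cdot\|_A$.

Order the taxa so that $\pi_1\ge\dots\ge\pi_d$, and let $q=\lfloor d/4\rfloor$. For
$1\le i\le2q$ put
\[
a_i=e_{2i-1}-e_{2i},\qquad p_i=\pi_{2i-1}+\pi_{2i},
\]
where the $e_j$ are the coordinate vectors. Let $\cU=\{1,\dots,q\}$ and
$\cV=\{q+1,\dots,2q\}$. Say that $A$ \emph{breaks} $i$ if its absent taxon is $2i-1$ or
$2i$. This has probability $p_i$.

The entries of $(a_i)_A$ sum to $\pm1$ if $A$ breaks $i$, and to $0$ otherwise. A
pattern breaks at most one index. Hence the $a_i$ are orthogonal for
$\langle\cdot,\cdot\rangle_A$, and
\begin{equation}\label{w}
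w_i(A):=\|a_i\|_A^2=\begin{cases}1+t&\text{if $A$ breaks $i$,}\\ 2&\text{otherwise.}\end{cases}
\end{equation}
Take $\mu_1=-\mu_2=\mu=\one/\sqrt{k(1+tk)}$. Then $\|\mu\|_A=1$. If $A$ does not break
$i$, then $\langle\mu,a_i\rangle_A=0$. If it does, then
\begin{equation}\label{align}
\langle\mu,a_i\rangle_A^2=t+1/k\ge\tfrac12\|a_i\|_A^2 .
\end{equation}

\noindent\emph{Step 2: the hypotheses.}
Let $\eta$ be a small absolute constant. For
$\sigma\in\{-1,1\}^{\cU\times\cV}$ define
\[
\Si_\sigma=\Si_0+\sum_{i\in\cU}\sum_{l\in\cV}\eps_i\sigma_{il}(a_ia_l^T+a_la_i^T),
\qquad
\eps_i^2=\epsilon_0^2\min\Big\{\frac1{td},\ \frac1{n(1+tp_i)}\Big\},
\]
and let $\theta_\sigma=(\mu,-\mu,\Si_\sigma)$. Choose an absolute constant $c_*$ such
that a uniformly random $\sigma$ has $\|\sigma\|\le(c_*-1)\sqrt d$ with probability at
least $1/2$. Put $\epsilon_0=\eta/(2c_*)$. Call $\sigma$ \emph{admissible} if
$\|\sigma\|\le c_*\sqrt d$. We check that $\theta_\sigma\in\Theta(\pi,\kappa)$ for
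admissible $\sigma$.

By orthogonality of the $a_i$, the norm of $(\Si_\sigma-\Si_0)_{AA}$ relative to
$(\Si_0)_{AA}$ equals the norm of the matrix
$\big(\eps_i\sigma_{il}\sqrt{w_i(A)w_l(A)}\big)_{i\in\cU,\,l\in\cV}$. At most one of the
weights differs from $2$, and none exceeds $2t$. So this norm is at most
$2\sqrt t\,\max_i\eps_i\,\|\sigma\|\le\eta$. That is,
\begin{equation}\label{close}
(1-\eta)(\Si_0)_{AA}\preceq(\Si_\sigma)_{AA}\preceq(1+\eta)(\Si_0)_{AA}.
\end{equation}
This gives (C1), with $\Delta_A$ close to $2$. For (C2), take
\[
N=\Big(\frac1{k+1/t}-\frac1d\Big)J=\frac{t-1}{(1+tk)d}\,J\succeq0 .
\]
Then $\Si_0+N$ is the orthogonal projection on $\one^\perp$. The matrix
$\Si_\sigma-\Si_0$ annihilates $\one$ and has norm at most
$2\max_i\eps_i\|\sigma\|\le\eta$. Hence $\Si_\sigma+N\succeq0$. Since
$\|\one\|_A^2=k(1+tk)$, we also have
\[
N_{AA}\preceq(t-1)(\Si_0)_{AA}\preceq2(t-1)(\Si_\sigma)_{AA}=\kappa(\Si_\sigma)_{AA}.
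\]

\noindent\emph{Step 3: neighbouring hypotheses are indistinguishable.}
Let two admissible matrices differ only in the entry $(i,l)$. For Gaussian laws with
the same mean and with covariances $V,V'$ such that
$K=V^{-1/2}(V'-V)V^{-1/2}$ has norm at most $1/2$, the Kullback--Leibler divergence is
at most $\|K\|_F^2$. By (\ref{close}), the divergence on pattern $A$ is therefore at
most $c\,\eps_i^2w_i(A)w_l(A)$. By (\ref{w}) and $p_l\le p_i$,
\[
\sum_A\pi(A)w_i(A)w_l(A)=4+2(t-1)(p_i+p_l)\le4(1+tp_i).
\]
So the divergence between the laws of the two training samples is at most
$c\epsilon_0^2$. For small $\eta$, Pinsker's inequality makes their total variation
distance at most $1/2$.

\medskip\noindent\emph{Step 4: the hypotheses need different classifiers.}
Let $A$ break $i\in\cU$. Let $\sigma,\sigma'$ be admissible and differ only in row $i$,
in $u\ge1$ places. Put $V=(\Si_\sigma)_{AA}$, $a=a_i$ and
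$z=\sum_{l\in\cV}(\sigma'_{il}-\sigma_{il})a_l$. Then
\[
\|a\|_A^2=1+t,\qquad\|z\|_A^2=8u,\qquad\langle z,\mu\rangle_A=0 .
\]
After multiplication by $V^{-1/2}$, the two problems on pattern $A$ are those of Lemma
\ref{sep}, with
\[
\nu=V^{-1/2}\mu_A,\qquad K=\eps_i(\tilde a\tilde z^T+\tilde z\tilde a^T),\qquad
\tilde a=V^{-1/2}a_A,\quad\tilde z=V^{-1/2}z_A .
\]
By (\ref{close}), $\|K\|\le2\eta/(1-\eta)\le1/4$. Also by (\ref{close}), each inner
product $x_A^TV^{-1}y_A$ differs from $\langle x,y\rangle_A$ by at most
$2\eta\|x\|_A\|y\|_A$. Now
$K\nu=\eps_i\{(\tilde a^T\nu)\tilde z+(\tilde z^T\nu)\tilde a\}$. Using (\ref{align}) and
$\langle z,\mu\rangle_A=0$, we obtain
\[
|\Pi_{\nu^\perp}K\nu|\ge\eps_i\|a\|_A\|z\|_A\,(2^{-1/2}-c\eta)
\ge\tfrac12\eps_i\|a\|_A\|z\|_A
\]
for small $\eta$. Lemma \ref{sep} then shows that every classifier $h$ satisfies
\begin{equation}\label{two}
\cE_A(h,\theta_\sigma)+\cE_A(h,\theta_{\sigma'})\ge c\,t\,\eps_i^2\,u .
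\end{equation}

\noindent\emph{Step 5: averaging.}
Draw $\sigma$ uniformly. Let $F_i$ be the event that $\sigma$ with row $i$ deleted has
norm at most $(c_*-1)\sqrt d$. This event has probability at least $1/2$ and is
independent of row $i$. On $F_i$, every choice of row $i$ gives an admissible matrix.
Since excess risks are nonnegative, any procedure $\hat h$ satisfies
\begin{equation}\label{avg}
\sup_{\theta\in\Theta(\pi,\kappa)}E\,\cE(\hat h,\theta)
\ge\sum_{i\in\cU}\ \sum_{A\text{ breaks }i}\pi(A)\,
E\big[1_{F_i}\,\cE_A(\hat h,\theta_\sigma)\big].
\end{equation}

Fix one term on the right, and condition on the rows other than $i$, with $F_i$ in
force. Estimate row $i$ by the sign vector that minimizes
$\cE_A(\hat h,\theta_{\sigma'})$ over the $2^q$ possibilities. By (\ref{two}),
$\cE_A(\hat h,\theta_\sigma)$ is at least $ct\eps_i^2$ times the number of signs
estimated wrongly. By Step 3, each sign is estimated wrongly with probability at least
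$1/4$. This is Assouad's argument (Tsybakov, 2009, Section 2.7). Since $q\ge d/8$, the
right side of (\ref{avg}) is at least
\[
c\sum_{i\in\cU}p_i\,td\,\eps_i^2
\ge c\sum_{i\in\cU}p_i\min\Big\{1,\frac{td}{n(1+tp_i)}\Big\}
\ge c\sum_{i\in\cU}\phi(p_i),
\]
where $\phi(p)=\min\{p,(d/n)\min(1,(1+\kappa)p)\}$. The last step uses
$t\ge(1+\kappa)/2$. The function $\phi$ is nondecreasing, the $\pi_j$ are ordered, and
$2q\ge d/4$. Hence
\[
\sum_{i\in\cU}\phi(p_i)\ge\frac12\sum_{j\le2q}\phi(\pi_j)
\ge\frac18\sum_{j=1}^d\phi(\pi_j)=\frac18\,r_n(\pi,\kappa).
\]
This completes the proof.
\qed

\section*{References}

\begin{enumerate}
\itemsep -0.02in

\item Ashtiani, H., Ben-David, S., Harvey, N., Liaw, C., Mehrabian, A. and Plan, Y.
(2020). Near-optimal sample complexity bounds for robust learning of Gaussian mixtures
via compression schemes. {\it J. ACM} {\bf 67}, Article 32.

\item Ayme, A., Boyer, C., Dieuleveut, A. and Scornet, E. (2022). Minimax rate of
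consistency for linear models with missing values. arXiv:2202.01463.

\item Berrett, T. B. and Samworth, R. J. (2023). Optimal nonparametric testing of
Missing Completely At Random and its connections to compatibility. {\it Annals of
Statistics} {\bf 51}, 2170--2193.

\item Blekherman, G., Dey, S. S., Molinaro, M. and Sun, S. (2022). Sparse PSD
approximation of the PSD cone. {\it Mathematical Programming} {\bf 191}, 981--1004.

\item Bordino, A. and Berrett, T. B. (2024). Tests of Missing Completely At Random based
on sample covariance matrices. arXiv:2401.05256.

\item Cai, T. T. and Zhang, L. (2019). High dimensional linear discriminant analysis:
optimality, adaptive algorithm and missing data. {\it J. Roy. Statist. Soc. B} {\bf 81},
675--705.

\item Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik--Chervonenkis
dimension of concept classes parameterized by real numbers. {\it Machine Learning}
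{\bf 18}, 131--148.

\item Gy\"orfi, L., Kohler, M., Krzy\.zak, A. and Walk, H. (2002). {\it A
Distribution-Free Theory of Nonparametric Regression}. Springer, New York.

\item Kaul, A., Davidov, O. and Peddada, S. D. (2016). Analysis of high dimensional
compositional data containing structural zeros with applications to microbiome data.
arXiv:1605.06193.

\item Martino, C., Morton, J. T., Marotz, C. A., Thompson, L. R., Tripathi, A., Knight,
R. and Zengler, K. (2019). A novel sparse compositional technique reveals microbial
perturbations. {\it mSystems} {\bf 4}, e00016-19.

\item Ray Choudhury, J., Verchand, K. A., Samworth, R. J. and Pananjady, A. (2026).
Assumption-lean logistic regression with missing covariates. arXiv:2610.07292.

\item Reyero Lobo, A., Ayme, A., Boyer, C. and Scornet, E. (2024). A primer on linear
classification with missing data. arXiv:2405.09196.

\item Risebrow, B. M. and Berrett, T. B. (2026). Semi-supervised linear regression with
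missing covariates. arXiv:2602.13729.

\item Tsybakov, A. B. (2009). {\it Introduction to Nonparametric Estimation}. Springer,
New York.

\item Vershynin, R. (2018). {\it High-Dimensional Probability}. Cambridge University
Press.

\item Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds.
{\it Trans. Amer. Math. Soc.} {\bf 133}, 167--178.

\end{enumerate}

\end{document}
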